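# Optimality of the Greedy Local Explanations of Additive EBMs

Claude

*Autonomous unpublished manuscript*

**A short proof with one price**

**Summary.** Take a binary Explainable Boosting Machine (EBM) without interaction terms, and one of its predictions. The main theorem of [1] says that, in exact arithmetic, a greedy rule finds the fewest features whose change flips the prediction, and the fewest features whose values guarantee it. These are the *minimum change required* and the *minimum sufficient reason* of Barceló, Monet, Pérez and Subercaseaux [2]. This paper proves the theorem again, with the same assumptions and conclusions. The proof charges every feature the same price, namely the last value that the rule takes. After this charge, the values that the rule takes are at least zero and the others are at most zero, and optimality follows from these signs. The proof needs no exchange, no induction and no lemma about sets of equal size. The price is a Lagrange multiplier in the sense of Everett [3]. That device is classical, and the contribution is its use to remove the central lemma of [1].

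## 1 Claims and scope

Every model in this paper adds an intercept and one term for each feature. All numbers are real, and the arithmetic is exact. Section 2 defines "flip" and "sufficient" with the uncertainty models of [1].

**Claim 1 (minimum change required).** For a binary EBM, the greedy rule returns a smallest change that flips the prediction, and each feature of this change leaves its bin. The rule returns `None` only when no change flips the prediction (Theorem 2).

**Claim 2 (minimum sufficient reason).** For a binary EBM, the greedy rule returns a smallest sufficient set. It returns `None` only when no sufficient set exists (Theorem 3).

**Claim 3 (other decisions).** Claims 1 and 2 extend to a regressor with one threshold. For a value inside an interval, and for a multiclass prediction with a unique top class, one run of the rule for each margin gives a minimum change (Section 5).

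Claims 1 and 2 are Theorems 2 and 3 of [1]. The proofs below depend on no cited result. Section 3 compares the argument with the earlier ones, and Section 6 states its limits.

## 2 Model

The definitions and the symbols come from [1]. Bins that are not plausible enter no formula, so they are left out.

**Notation 1.** (data). The features are $1,\dots,n$. Feature $i$ has a finite set $P_i$ of plausible bins, which contains the bin $c_i$ of the instance. A bin $v\in P_i$ has a real score $s_i(v)$ and a deviation $\sigma_i(v)\ge 0$. The model also has a real intercept $b$ and a confidence parameter $z\ge 0$.

**Notation 2.** (sign and margin). Put $L=b+\sum_i s_i(c_i)$. Let $\varepsilon=1$ when $L>0$, and $\varepsilon=-1$ when $L\le 0$. With $t_i=\varepsilon s_i$, the *margin* is
$$M=\varepsilon b+\sum_i t_i(c_i)=|L|.$$
The *pessimistic score* is $p_i=t_i+z\sigma_i$, and the *guaranteed score* is $g_i=t_i-z\sigma_i$.

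**Notation 3.** (change and drop). A *change* $(S,w)$ gives a bin $w_i\in P_i$ to each feature $i$ of a set $S$. Its size is $|S|$. It *flips* the prediction iff the number
$$R(S,w)=\varepsilon b+\sum_{i\notin S}t_i(c_i)+\sum_{i\in S}p_i(w_i)$$
is negative. Let $\beta_i$ be any minimizer of $p_i$ on $P_i$. The *drop* of feature $i$ is $d_i=t_i(c_i)-p_i(\beta_i)$. A drop can be negative.

**Notation 4.** (sufficient set and gain). A set $F$ of features is *sufficient* iff the number
$$W(F)=\varepsilon b+\sum_{i\in F}g_i(c_i)+\sum_{i\notin F}\min_{v\in P_i}g_i(v)$$
is positive. The *gain* of feature $i$ is $h_i=g_i(c_i)-\min_{v\in P_i}g_i(v)$.

**Notation 5.** (greedy rule). The rule gets a value $x_i$ for each feature, and a threshold $\tau$. It renumbers the features so that $x_1\ge\dots\ge x_n$, and it breaks ties in any way. Write
$$x(S)=\sum_{i\in S}x_i,\qquad T_k=\{1,\dots,k\},\qquad \Pi_k=x(T_k).$$
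Thus $T_0=\varnothing$ and $\Pi_0=0$. The rule returns the least $k$ in its range with $\Pi_k>\tau$, or `None` when there is no such $k$.

| Query | Values $x_i$ | Threshold $\tau$ | Range of $k$ |
|---|---|---|---|
| minimum change required | $d_i$ | $M$ | $1,\dots,n$ |
| minimum sufficient reason | $h_i$ | $-W(\varnothing)$ | $0,\dots,n$ |

## 3 The abstract result

The proof uses one fact: a sum is largest when it has every positive term and no negative term. In symbols, let $y_i\ge 0$ for $i\in T$, and let $y_i\le 0$ for $i\notin T$. Then every set $S$, of any size, has
$$y(S)\;\le\;\sum_{i=1}^n\max(y_i,0)\;=\;y(T),\tag{1}$$
because the index $i$ contributes either $y_i$ or $0$ to the left side.

**Theorem 1.** (one price). *Let $x_1\ge\dots\ge x_n$ and $\tau$ be real numbers of any sign.*

*(a) If $1\le k\le n$ and $\Pi_{k-1}\le\tau<\Pi_k$, then $x_k>0$, and $x(S)\le\tau$ for each set $S$ with $|S|<k$.*

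*(b) If $\Pi_k\le\tau$ for all $0\le k\le n$, then $x(S)\le\tau$ for each set $S$.*

**ASSUME:** $x_1\ge\dots\ge x_n$, and the condition of each part. **PROVE:** (a) and (b).

⟨1⟩1 (a) holds. Take the *price* $\lambda=x_k=\Pi_k-\Pi_{k-1}>0$. The numbers $x_i-\lambda$ are at least $0$ on $T_{k-1}$ and at most $0$ elsewhere. So (1) gives
$$x(S)-\lambda|S|\;\le\;\Pi_{k-1}-\lambda(k-1).\tag{2}$$
For $|S|\le k-1$, add $\lambda|S|\le\lambda(k-1)$ to get $x(S)\le\Pi_{k-1}\le\tau$.

⟨1⟩2 (b) holds. The indices with $x_i>0$ form a prefix $T_m$, which may be empty. So (1) gives $x(S)\le\Pi_m\le\tau$.

⟨1⟩3 **Q.E.D.** by the two steps above.

**The origin of the price.** Everett [3] observes that a maximizer of "payoff minus price times resource" is optimal among the solutions that use no more of the resource. Step ⟨1⟩1 proves this for the resource $|S|$. The choice $\lambda=x_k$ is the critical ratio of Dantzig's knapsack rule [4], for items of unit weight. A subtracted constant and positive parts also give the known formula for a sum of largest values, which Ogryczak and Tamir [5] use.

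**The earlier proofs.** The greedy rule appears for linear classifiers in [2] and in Marques-Silva et al. [6]. Bassan, Moshkovitz and Katz [7] extend it to additive models. The usual proofs exchange features, or they pass through the bound
$$x(S)\le\Pi_{|S|}\quad\text{for each set }S.\tag{3}$$

| Proof | Treatment of a competing set $S$ |
|---|---|
| Marques-Silva et al. [6] | An induction on the picks turns an optimal set into the greedy set, one exchange at a time. |
| Fernandes and Rocha [8] | The proof takes (3) as evident. It treats gains that are not negative. |
| The folklore proof of (3), in the manner of Gale [9] | It lists $S$ as $i_1<\dots<i_m$, shows $i_j\ge j$ by induction, and pairs $x_{i_j}$ with $x_j$. |
| Lemmas 1 and 2 of [1] | They prove (3) with $T=T_{\lvert S\rvert}$. They cancel $S\cap T$, count the two differences, separate the empty case, and choose a largest value of $S\setminus T$ as a common bound. |
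| Theorem 1 | It subtracts $x_k$ from each value and bounds each term by its positive part. |

The common bound of [1] is the closest of these steps to the price. That bound depends on $S$, so the proof in [1] must take $S$ apart to find it. The price is the same for all sets. Step ⟨1⟩1 never orders $S$, splits it, alters it or chooses an element of it. The positivity of the price also replaces Corollary 2 of [1].

**Remark.** Step ⟨1⟩1 does not contain (3) in disguise. It uses only two prefix sums and the comparison of each value with $x_k$, so it stays valid for some unsorted lists on which (3) is false. Take $x=(2,5,1,-3,0)$, $\tau=7$ and $k=3$. The step applies unchanged and shows that three features are needed, although $x(\{2\})=5>2=\Pi_1$.

## 4 Application to EBMs

Each query becomes a condition $x(S)>\tau$ after one subtraction. These two subtractions are the same as in [1].

**Theorem 2.** (minimum change). *Run the greedy rule on the drops of a model of Section 2. If it returns $k$, then (a) the change $(T_k,\beta)$ flips the prediction, (b) no change of smaller size does, and (c) $\beta_i\ne c_i$ for each $i\le k$. If it returns `None`, then (d) no change flips the prediction.*

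**ASSUME:** $x=d$ and $\tau=M$. **PROVE:** (a)–(d).

⟨1⟩1 (a) holds, and a change $(S,w)$ can flip only if $d(S)>M$. Indeed, Notations 2 and 3 give
$$M-R(S,w)=\sum_{i\in S}\bigl(t_i(c_i)-p_i(w_i)\bigr)\le d(S),$$
with equality for $w=\beta$.

⟨1⟩2 (b) and (d) hold. The rule skips $k=0$, but $\Pi_0=0\le|L|=M$. So the answer $k$ meets the condition of Theorem 1(a), and the answer `None` meets the condition of Theorem 1(b). Now use ⟨1⟩1.

⟨1⟩3 (c) holds. For $i\le k$, Theorem 1(a) gives $d_i\ge d_k>0$. With $z\sigma_i\ge 0$, this gives $p_i(\beta_i)<t_i(c_i)\le p_i(c_i)$.

⟨1⟩4 **Q.E.D.** by the three steps above.

**Theorem 3.** (minimum sufficient reason). *Run the greedy rule on the gains of a model of Section 2. If it returns $k$, then (a) $T_k$ is sufficient, and (b) no set of smaller size is. If it returns `None`, then (c) no set is sufficient, not even the set of all features.*

**ASSUME:** $x=h$ and $\tau=-W(\varnothing)$. **PROVE:** (a)–(c).

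⟨1⟩1 Notation 4 gives $W(F)-W(\varnothing)=h(F)$. So $F$ is sufficient iff $h(F)>\tau$, and (a) holds.

⟨1⟩2 **Q.E.D.** For $k=0$, part (b) is trivial. For $k\ge 1$, it is Theorem 1(a), by ⟨1⟩1. In the same way, part (c) is Theorem 1(b).

## 5 Regressors and multiclass classifiers

In [1], each other decision is defined by a list of models of Section 2, one for each margin. These models share the features, the sets $P_i$ and the bins $c_i$. A change *flips the decision* iff it flips the prediction of at least one model of the list.

| Decision | Models |
|---|---|
| A regressor is above $\theta$, or at most $\theta$. | One model, with the intercept $b-\theta$. |
| A regressor has $l<L\le u$. | Two models, with the intercepts $b-l$ and $b-u$. |
| Class $a$ has the unique top score. | One model for each class $j\ne a$, with the intercept $b_a-b_j$, the scores $s_{a,i}-s_{j,i}$ and the deviations $\sigma_{a,i}+\sigma_{j,i}$. |

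Here $b_j$, $s_{j,i}$ and $\sigma_{j,i}$ are the data of class $j$. The first row has a single model, so Theorems 2 and 3 apply to it directly.

**Corollary 1.** (minimum change for several margins). *Let $k_j$ be the answer of the greedy rule on the drops of model $j$, with $k_j=\infty$ for `None`. If $\min_j k_j$ is finite, it is the smallest size of a change that flips the decision, and the greedy change of a minimizing model is such a change. Otherwise no change flips the decision.*

A change $(S,w)$ that flips the decision flips some model $j$. By Theorem 2(b) and (d), $k_j$ is finite and $|S|\ge k_j$. Conversely, by Theorem 2(a), each finite $k_j$ is the size of a greedy change that flips model $j$, and hence the decision.

## 6 Limits

- **The size of the simplification.** The theorem is elementary. A reader who accepts (3) without proof, as in [8], already has an argument about as short as this one. The folklore proof of (3) is also brief in print. The saving is in the ingredients of a complete proof: the sign test (1) replaces every exchange, pairing or count of two sets.
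- **Novelty.** The theorem and the multiplier method are both known. This paper claims only the shorter derivation of the one by the other.
- **Sufficient reasons for several margins.** These form a covering problem, and a sort does not solve it in general. The results of [1] on this problem, its hardness and its solvers are separate from the optimality of the sort. They are not proved again here.
- **Margins equal to zero.** As in [1], a flip needs $R<0$ and a sufficient set needs $W>0$. Equality counts as neither.
- **Code and Lean.** The proofs concern the rule of Notation 5. They say nothing about rounding, or about whether a program implements that rule. No proof assistant has checked them.

## 7 References

[1] The EBaMl project, "Optimality of the Greedy Local Explanations of EBaMl: A proof checked in Lean 4." [Online]. Available: https://github.com/johnny-godoy/EBaMl

[2] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux, "Model Interpretability through the Lens of Computational Complexity," 2020. [Online]. Available: https://arxiv.org/abs/2010.12265

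[3] H. Everett III, "Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources," *Operations Research*, vol. 11, no. 3, pp. 399–417, 1963.

[4] G. B. Dantzig, "Discrete-Variable Extremum Problems," *Operations Research*, vol. 5, no. 2, 1957.

[5] W. Ogryczak and A. Tamir, "Minimizing the Sum of the k Largest Functions in Linear Time," *Information Processing Letters*, vol. 85, no. 3, pp. 117–122, 2003.

[6] J. Marques-Silva, T. Gerspacher, M. C. Cooper, A. Ignatiev, and N. Narodytska, "Explaining Naive Bayes and Other Linear Classifiers with Polynomial Time and Delay," 2020. [Online]. Available: https://arxiv.org/abs/2008.05803

[7] S. Bassan, M. Moshkovitz, and G. Katz, "Additive Models Explained: A Computational Complexity Approach," 2025. [Online]. Available: https://arxiv.org/abs/2510.21292

[8] G. P. Fernandes and T. A. Rocha, "Concisely Explaining the Doubt: Minimum-Size Abductive Explanations for Linear Models with a Reject Option," 2026. [Online]. Available: https://arxiv.org/abs/2603.14096

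[9] D. Gale, "Optimal Assignments in an Ordered Set: An Application of Matroid Theory," *Journal of Combinatorial Theory*, vol. 4, pp. 176–180, 1968.

## A Appendix: correspondence with the statements of [1]

| Statement of [1] | Place in this paper |
|---|---|
| Definition 1, Lemmas 1 and 2 (top sets) | Not needed |
| Theorem 1 and Corollary 2 | Theorem 1(a), where the case $k=0$ of [1] is trivial |
| Corollary 1 | Theorem 1(b) |
| Lemma 3 | The equation $M=\lvert L\rvert$ of Notation 2 |
| Lemmas 4 and 5 | Step ⟨1⟩1 of Theorems 2 and 3 |
| Theorem 2(a)–(d) | Theorem 2(a)–(d) |
| Theorem 3(a)–(c) | Theorem 3(a)–(c) |
| The optimality parts of Theorems 6 and 7 | Corollary 1 |
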